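# Connectivity, Flows, and the Error of Randomized Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well independent edge sampling preserves all cuts of an $n$-vertex weighted graph. First, we show that sampling each edge in proportion to its weight divided by the edge connectivity of its endpoints, with oversampling factor $O(\epsilon^{-2}\log n)$, preserves every cut within $1\pm\epsilon$ with high probability. This factor is optimal; the previous bound was $O(\epsilon^{-2}\log^2 n)$. Second, we consider any independent unbiased perturbation of the weights in which no edge changes by more than $b$ times its connectivity. Up to absolute constant factors and an additive $O(b\log n)$, its expected worst relative cut error equals the expected congestion of one single-commodity flow with Gaussian demands. Third, if each cut on its own has relative standard deviation at most $s$, this expected error is $O((s+b)\log n)$, and the logarithm cannot be improved.

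## 1 Introduction

**1.1 Sampling Cuts.** Let $G$ be a connected undirected graph with $n\ge3$ vertices and positive edge weights $w_e$. Parallel edges are allowed. A *cut* is a nonempty proper vertex subset $S$. We put $x_{uv}(S)=1$ if $S$ separates $u$ from $v$, and $x_{uv}(S)=0$ otherwise. The value of $S$ is $w(S)=\sum_e w_ex_e(S)$. The *connectivity* $\lambda_{uv}$ is the least value of a cut separating $u$ from $v$, and the pair is *$k$-connected* if $\lambda_{uv}\ge k$. The letter $K$ denotes absolute constants, which may differ between occurrences.

To *sample* $G$ with probabilities $p_e$ is to keep each edge independently with probability $p_e$, giving it weight $w_e/p_e$ if it is kept. This is a special case of the following.

**DEFINITION 1.1.** A *perturbation* is a family $X=(X_e)$ of independent mean-zero variables, with variances $\sigma_e^2$. Its *error* and its *single-cut deviation* are
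$$\operatorname{err}(X)=\max_S\frac{|\sum_eX_ex_e(S)|}{w(S)},\qquad s=\max_S\frac{(\sum_e\sigma_e^2x_e(S))^{1/2}}{w(S)}.$$
It has *jumps at most $b$* if $|X_e|\le b\lambda_e$ always holds for every $e$.

Karger [Kar94] proved that uniform sampling has small error when the minimum cut is large. A Chernoff bound handles any one cut, and a count of the small cuts makes a union bound possible. We ask what it costs to pass from one cut to all cuts when the probabilities are not uniform.

**1.2 New Results.** Our first result (Theorem 3.1) is that
$$p_e\ge\min\{1,\;K\epsilon^{-2}(\ln n)\,w_e/\lambda_e\}$$
gives error at most $\epsilon$ with high probability. Up to the constant, this is the rate at which the Chernoff bound gives high probability for a single cut. The proof rests on a new counting theorem (Theorem 2.1), which pays one factor of $\log n$ for all scales of connectivity together.

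We next allow arbitrary probabilities. Orient the edges arbitrarily, and let the $g_e$ be independent standard Gaussians. For each edge $e=uv$, place supply $\sigma_eg_e$ at $u$ and the opposite supply at $v$. Call the resulting vector $\zeta$. By the max-flow min-cut theorem, the least congestion of a flow meeting these supplies under capacities $w$ is $\max_S|\zeta(S)|/w(S)$.

**DEFINITION 1.2.** The *Gaussian congestion* $\Gamma$ is the expectation of this least congestion.

For every graph and every perturbation with jumps at most $b$, we prove (Theorem 4.1)
$$\Gamma/K-b\ln n\;\le\;\mathbb E\operatorname{err}(X)\;\le\;K(\Gamma+b\ln n).$$
So once $\Gamma$ exceeds a large constant times $b\ln n$, it determines the expected error of that particular scheme, on that particular graph, within a constant factor. Evaluating the error of a given sample is a sparsest cut problem, whereas $\Gamma$ can be estimated by a constant number of flow computations.

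Finally, we prove $\Gamma\le3s\ln n$, and hence $\mathbb E\operatorname{err}(X)\le K(s+b)\ln n$ (Theorem 5.1). There are sampling schemes for which this is tight (Theorem 5.2).

**1.3 Related Work.** Benczúr and Karger [BK15] extended [Kar94] by sampling according to edge strength, and asked whether connectivity could be used instead. Spielman and Srivastava [SS11] used effective conductance and obtained the stronger spectral guarantee. Both need oversampling $O(\epsilon^{-2}\log n)$. Strength and effective conductance are at most the connectivity, so Theorem 3.1 contains the cut guarantees of both.

The closest earlier work is that of Fung, Hariharan, Harvey and Panigrahi [FHHP19]; see also [FH10]. They answered the question of Benczúr and Karger with oversampling $O(\epsilon^{-2}\log^2n)$, which is the best bound we know of. We borrow two ideas from them: projecting a cut onto its highly connected pairs, and using splitting-off to study these projections. Sparser approximations exist when edges are not chosen independently [BSS12].

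Section 4 uses Talagrand's theory of majorizing measures [Tal21], and the proof of Lemma 4.2 adapts his greedy partitioning scheme. Leighton and Shor [LS89] studied the routing of random supplies in the plane. For general graphs, Räcke's oblivious routing [Räc08] implies $\Gamma=O(s\log^{3/2}n)$. Our sharper bound adapts a heat-kernel and entropy argument from the work of Gurel-Gurevich, Nachmias and Sachdeva [GNS26] on localization of electrical flows, a problem introduced in [SRS18].

## 2 Counting Cuts at All Scales

A *level* is a number $\delta\in\{1,\frac12,\frac14,\dots\}$. Let $W(S)$ be $w(S)$ rounded up to an integer power of two, and let
$$Y_k(S)=(x_{uv}(S):\lambda_{uv}\ge k).$$

**DEFINITION 2.1.** The *$\delta$-profile* of $S$ is the pair $(W(S),\,Y_{\delta W(S)}(S))$.

By [FHHP19], a $\delta$-profile can be named with $O(\delta^{-1}\log n)$ bits. We show that no cut needs this many bits at many levels simultaneously.

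**THEOREM 2.1.** *There are numbers $L_\delta(S)$, each depending only on $\delta$ and the $\delta$-profile of $S$, such that:*

*(a) $L_1(S)\ge2$ and $L_{\delta/2}(S)\ge L_\delta(S)+2$;*

*(b) the sum of $e^{-L_\delta}$ over all levels $\delta$ and all $\delta$-profiles is at most $1/6$;*

*(c) $\sum_\delta\delta L_\delta(S)\le K\ln n$ for every cut $S$.*

The idea is that whatever a profile reveals about a random cut, it also reveals about individual edges on many paths. The total amount that can be learned about individual edges is limited. Throughout this section we merge parallel edges.

**2.1 Linking the Connected Pairs.** We use two standard facts.

The first is splitting-off [Mad78]. Given a vertex $z$, there are weights $y_{uv}\ge0$ on pairs of its neighbors, with $\sum_vy_{uv}\le w_{zu}$, such that deleting $z$ and adding these edges preserves all connectivities between the other vertices. Mader's theorem gives this for even integer weights. Scaling and a limit give it for real weights.

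The second is that a graph with minimum cut at least $\kappa$ and edge lengths $\ell_e\ge0$ has a spanning tree of length at most $(2/\kappa)\sum w_e\ell_e$. Indeed, if the edges of length at most $t$ leave $r\ge2$ components, then the longer edges weigh at least $r\kappa/2$. Integrating over $t$ proves the claim.

For a pseudometric $d$, let $\operatorname{cost}(J)$ be the sum of weight times $d$-length over the edges of a graph $J$. For a set $P$ of vertex pairs, let $d(P)=\sum_{uv\in P}d(u,v)$.

**LEMMA 2.1.** *For every weighted graph $J$, pseudometric $d$ and $k>0$, there is a set $P$ of $(k/8)$-connected pairs such that every $k$-connected pair is joined by a path in $P$, and $d(P)\le8\operatorname{cost}(J)/k$.*

*Proof.* We use induction on the number of vertices. The *boundary* of a vertex set is the total weight leaving it. Let $U$ be a minimal nonempty set with boundary less than $k/4$; it may be the whole vertex set. If $U$ is divided into two parts, each has boundary at least $k/4$, so the weight between them exceeds $k/8$. Thus all pairs inside $U$ are $(k/8)$-connected.

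We eliminate $U$ by the procedure in Figure 1, which builds a set $P_0$ of pairs inside $U$. Let $d_0$ be the shortest-path distance obtained from $d$ by giving the current pairs of $P_0$ length zero.

> Begin with $P_0=\emptyset$, and call each vertex of $U$ a *node*. While nodes remain:
>
> 1. Choose a minimal nonempty set $B$ of nodes with boundary less than $k$.
> 2. Take a minimum spanning tree of $B$ under $d_0$. For each tree edge, add to $P_0$ the steps of a $d_0$-shortest path between its ends.
> 3. Contract $B$ to one vertex, and split that vertex off.
>
> **Figure 1:** Eliminating $U$

Step 1 is always possible, because the boundary of the set of all nodes never increases. By the triangle inequality, the paths in Step 2 need no intermediate vertices other than ends of pairs in $P_0$. They can therefore be taken inside $U$. Let $J'$ be the final graph.

*Connectivity.* No step lowers the connectivity between surviving vertices. Since $B$ has boundary less than $k$, it contains every vertex that is $k$-connected in $J$ to one of its members. So $P_0$ joins every $k$-connected pair that meets $U$, and the other such pairs are $k$-connected in $J'$.

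By minimality, the graph induced on $B$ has minimum cut at least $k/2$ when $|B|\ge2$. Contracting $B$ therefore destroys no cut of value less than $k/2$. Hence pairs that are $(k/8)$-connected in $J'$ are also $(k/8)$-connected in $J$.

*Cost.* Measure the original edges with both ends outside $U$ by $d$, and all other edges by $d_0$. Splitting off does not increase the resulting cost. If Step 2 increases $d(P_0)$ by $a$, then the edges inside $B$ had cost at least $ka/4$, and contraction removes them. So the cost falls by at least $(k/4)\,d(P_0)$ in total.

The new edges of $J'$ weigh at most half the boundary of $U$, which is less than $k/8$. Each has $d$-length at most its $d_0$-length plus $d(P_0)$. Therefore
$$\operatorname{cost}(J')\le\operatorname{cost}(J)-\tfrac k4d(P_0)+\tfrac k8d(P_0).$$
Adding to $P_0$ the pairs supplied by induction for $J'$ completes the proof. ∎

**2.2 The Entropy of a Random Cut.** We write $H$ for entropy and $I$ for mutual information, with natural logarithms.

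**LEMMA 2.2.** *If $y,x_1,\dots,x_m$ are $\{0,1\}$-valued random variables with $y\le\sum_ix_i$, then*
$$H(y)\le\sum_i\big(I(x_i;y)+2\,\mathbb Ex_i\big).$$

*Proof.* Put $\alpha=\mathbb Ey$, which we may assume is positive. Let $q_i=\mathbb Ex_i$ and $a_i=\mathbb E[x_i\mid y=1]$. The information $I(x_i;y)$ is at least $\alpha$ times the relative entropy of Bernoulli$(a_i)$ with respect to Bernoulli$(q_i)$. Using $\ln z\ge1-1/z$ twice,
$$I(x_i;y)\ge\alpha a_i\Big(\ln\frac{a_i}{q_i}-1\Big)\ge\alpha a_i\ln\frac1\alpha-q_i.$$
Now use $\sum a_i\ge1$, $\alpha\le\sum q_i$, and $H(y)\le\alpha\ln(1/\alpha)+\alpha$. ∎

**LEMMA 2.3.** *If $S$ is any random cut whose value never exceeds $W$, then*
$$\sum_{\delta\ge1/n}\delta\,H(Y_{\delta W})\le K\ln n.$$

*Proof.* Let $q_e=\mathbb Ex_e$, so that $\sum w_eq_e\le W$. Fix $k=\delta W$, give each edge the length
$$\ell_e=I(x_e;Y_{k/8}\mid Y_{2k})+2q_e,$$
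and let $d$ be the shortest-path distance.

If $u,v$ are $(k/8)$-connected, then $x_{uv}$ is a coordinate of $Y_{k/8}$. It is also at most the sum of the $x_e$ along any $u$–$v$ path. Applying Lemma 2.2 conditionally on $Y_{2k}$ and averaging gives $H(x_{uv}\mid Y_{2k})\le d(u,v)$.

The bits $x_{uv}$ for the pairs of Lemma 2.1 determine $Y_k$, by addition modulo two along paths. Hence
$$kH(Y_k\mid Y_{2k})\le8\sum_ew_e\big(H(x_e\mid Y_{2k})-H(x_e\mid Y_{k/8})\big)+16W.$$
Sum this over the levels $\delta\ge1/n$. The differences telescope with overlap four, so
$$\sum_kkH(Y_k\mid Y_{2k})\le32\sum_ew_eH(x_e)+KW\ln n.$$

We have $H(x_e)\le q_e(1+\ln(1/q_e))\le(1+2\ln n)\max\{q_e,n^{-2}\}$. There are at most $n^2$ edges, and those with $q_e>0$ weigh at most $W$ each. So $\sum w_eH(x_e)\le KW\ln n$.

Finally, $Y_{2W}$ is constant. The chain rule and a geometric sum give $\sum_kkH(Y_k)\le2\sum_kkH(Y_k\mid Y_{2k})$. ∎

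*Proof of Theorem 2.1.* Fix $W$. Choose a distribution on the cuts with $W(S)=W$ that maximizes the sum in Lemma 2.3, and let $\nu_\delta$ be the law of its $\delta$-profile. Write $\nu_\delta(S)$ for the probability of the profile of $S$. The derivative of the sum toward the point mass at any $S$ is nonpositive. That is,
$$\sum_{\delta\ge1/n}\delta\ln\frac1{\nu_\delta(S)}\le\sum_{\delta\ge1/n}\delta H(\nu_\delta)\le K\ln n.$$
For $\delta<1/n$, let $\nu_\delta$ be uniform on the at most $2^n$ profiles. These levels add $O(1)$ to the sum.

The value of a cut is within a factor $n^2$ of the weight of its heaviest edge, so $W(S)$ takes at most $n^3$ values. Define
$$L_\delta(S)=3\ln n+\sum_{\delta'\ge\delta}\Big(2+\ln\frac1{\nu_{\delta'}(S)}\Big).$$
This depends only on the $\delta$-profile, which determines all coarser profiles. Property (a) is immediate. Level $2^{-i}$ contributes at most $e^{-2(i+1)}$ to the sum in (b), and these terms total less than $1/6$. Property (c) follows by exchanging the order of summation. ∎

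## 3 Randomized Sparsification by Connectivity

**3.1 The Optimal Rate.** We can now follow the plan of [Kar94], combining a counting theorem with a tail bound.

**THEOREM 3.1.** *Let $0<\epsilon\le1$, $a\ge1$ and $\rho\ge Ka\epsilon^{-2}\ln n$. Sample $G$ with probabilities $p_e\ge\min\{1,\rho w_e/\lambda_e\}$. With probability at least $1-n^{-a}$, every cut keeps its value within a factor $1\pm\epsilon$.*

*Proof.* Let $W=W(S)$. Every edge crossing $S$ has $\delta W\le\lambda_e<2\delta W$ for exactly one level $\delta$. The set of crossing edges of level $\delta$ is determined by the $\delta$-profile. Let $w_\delta(S)$ be its weight.

Each edge $e$ in this set changes by at most $B_\delta=2\delta W/\rho$, with variance at most $B_\delta w_e$. Put $u_\delta=L_\delta(S)+a\ln n$. By Bernstein's inequality, the weight of the set changes by more than
$$\sqrt{2w_\delta(S)B_\delta u_\delta}+B_\delta u_\delta$$
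with probability at most $2e^{-u_\delta}$. By Theorem 2.1(b), with probability at least $1-n^{-a}$ this happens for no level and no profile.

By Theorem 2.1(c) and the choice of $\rho$, we have $\sum_\delta B_\delta u_\delta\le\epsilon^2w(S)/8$. Summing over levels and using Cauchy–Schwarz, the value of $S$ changes by at most $(\epsilon/2+\epsilon^2/8)\,w(S)$. ∎

Since $\sum_ew_e/\lambda_e\le n-1$ [BK15], the smallest permitted probabilities keep at most $\rho(n-1)$ edges in expectation. The order of $\rho$ is optimal, by the usual example. In a star with very many parallel edges to each leaf, the leaves have independent binomial degrees of mean $\rho$. Keeping all of these within $1\pm\epsilon$ requires $\rho=\Omega(\epsilon^{-2}\log n)$.

**3.2 Parametric Sparsification.** Karger [Kar94] estimated the minimum cut from the threshold at which a randomly labeled graph becomes connected. He suggested that thresholds for $k$-connectivity should be more informative. Taken edge by edge, they yield an approximation to every cut.

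Give the edges of an unweighted graph independent uniform labels in $[0,1]$. Let $\tau_e$ be the least $p$ such that the edges other than $e$ with labels at most $p$ make the ends of $e$ $k$-connected. Put $\tau_e=1$ if there is no such $p$.

**COROLLARY 3.1.** *Let $0<\epsilon\le1$, and let $k\ge K\epsilon^{-2}\ln n$ be an integer. Sampling an unweighted graph with $p_e=\tau_e$, using fresh coins, has error at most $\epsilon$ with probability at least $1-2/n$. The expected number of edges kept is at most $k(n-1)$.*

*Proof.* If $\lambda_e<k$ then $\tau_e=1$. For each pair with $\lambda_{uv}\ge k$, fix a minimum $u$–$v$ cut. Except with probability $e^{-k/6}$, fewer than $k$ of its edges have labels at most $k/(2\lambda_{uv})$. So with probability at least $1-1/n$, Theorem 3.1 applies with $\rho=k/2$.

Next, $\mathbb E\tau_e$ is the probability that the ends of $e$ are not $k$-connected by edges of smaller label. Insert the edges with this property, in order of label, into $k$ forests. Each fits into some forest, since otherwise its ends would already be $k$-connected. So there are at most $k(n-1)$ such edges. ∎

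## 4 Arbitrary Probabilities

**THEOREM 4.1.** *Every perturbation with jumps at most $b$ satisfies*
$$\mathbb E\operatorname{err}(X)\le K(\Gamma+b\ln n)\qquad\text{and}\qquad\Gamma\le K\big(\mathbb E\operatorname{err}(X)+b\ln n\big).$$

We first treat Gaussian noise, and then transfer the result using Theorem 2.1. Products of vectors, such as $\sigma g$, are taken coordinatewise.

**4.1 Reversing the Contraction Principle.** For a bounded set $A\subset\mathbb R^m$, let $\omega(A)=\mathbb E\sup_{y\in A}\langle g,y\rangle$. Let $|A|$ be the image of $A$ under coordinatewise absolute value. The Sudakov–Fernique inequality gives $\omega(|A|)\le\omega(A)$. We need a converse for convex sets.

We use two standard consequences of Sudakov's inequality and Gaussian concentration [Tal21, Ch. 2]. Here $B(z,a)$ is a closed Euclidean ball, and $c>0$ and $C\ge1$ are absolute constants.

**(F1)** If $z_1,\dots,z_N$ are pairwise at least $a$ apart and $\emptyset\ne A_i\subset B(z_i,a')$, then $\omega(\bigcup A_i)\ge\min_i\omega(A_i)+(ca-Ca')\sqrt{\ln N}$.

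**(F2)** If $A_1\cup\dots\cup A_N$ has diameter at most $a$, then $\omega(\bigcup A_i)\le\max_i\big[\omega(A_i)+Ca(1+\sqrt{\ln i})\big]$.

**LEMMA 4.1.** *There are absolute constants $r\ge4$ and $c'>0$ with the following property. Let $A$ be compact and convex, and let $y_1,\dots,y_N\in A$ be pairwise at least $a$ apart. Put $A_i=A\cap B(y_i,2a/r)$. Then some compact convex $A'\subset A$ of diameter at most $4a/r$ satisfies*
$$\omega(A')\ge\min_i\omega(A_i),\qquad\omega(|A|)\ge\omega(|A'|)+2c'a\sqrt{\ln N}.$$

*Proof.* Take a maximal family of the points $|y_i|$ that are pairwise more than $a/8$ apart. If it has at least $\sqrt N$ members, apply (F1) to the corresponding sets $|A_i|$.

Otherwise, after renumbering, more than $\sqrt N$ indices $i$ have $|y_i|$ within $a/8$ of $|y_1|$. For these indices, let $\tilde y_i$ have the signs of $y_i$ and the magnitudes of $y_1$, so that $\|\tilde y_i-y_i\|\le a/8$. Each coordinate of $y_1+\tilde y_i$ is zero or twice the same coordinate of $y_1$. Taking absolute values therefore preserves the distances between the vectors $(y_1+\tilde y_i)/2$, and these distances are at least $3a/8$.

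It follows that the points $|y_1+y_i|/2$ are pairwise at least $a/4$ apart. Apply (F1) to the sets $|(A_1+A_i)/2|$. By convexity $(A_1+A_i)/2\subset A$, and its width is $(\omega(A_1)+\omega(A_i))/2$.

In either case, choose $r$ large, and let $A'$ be the set whose image attains the minimum in (F1). ∎

**LEMMA 4.2.** *Every nonempty compact convex $A\subset\mathbb R^m$ satisfies $\omega(A)\le K\big(\omega(|A|)+\operatorname{diam}A\big)$.*

*Proof.* Fix $\eta>0$ and a large absolute constant $\Lambda$. We show that every such set of diameter at most $D$ satisfies
$$\omega(A)\le\Lambda(\omega(|A|)+D)+\eta.\tag{1}$$
This is clear for $D\le\eta/\sqrt m$. Assume it for $D/2$, and suppose that $A$ violates it for $D$. Put
$$a_j=Dr^{-j},\qquad\Delta_j(y)=\omega(A)-\omega(A\cap B(y,a_j)).$$

Let $j\ge1$. Suppose $N\ge1$ points of $A$ are pairwise at least $a_j/2$ apart and all have $\Delta_{j+1}\le\Delta$. Apply Lemma 4.1, then the induction hypothesis to $A'$, and compare with the failure of (1). This gives
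$$\Delta\ge\Lambda\big(D/2+c'a_j\sqrt{\ln N}\big).\tag{2}$$
In particular, $\Delta_{j+1}(y)\ge\Lambda D/2$ for all $y\in A$ and $j\ge1$.

We construct nonempty sets $A=A^0\supset A^1\supset\cdots$ with $\operatorname{diam}A^j\le a_j$. Cover $A^{j-1}$ greedily by balls of radius $a_j/2$. Choose each center among the uncovered points, with $\Delta_{j+1}$ at most twice its infimum over those points.

If $y$ is first covered by the $i$th ball, then the first $i$ centers all have $\Delta_{j+1}\le2\Delta_{j+1}(y)$. By (2), $a_j\sqrt{\ln i}\le2\Delta_{j+1}(y)/(c'\Lambda)$. By (F2), one of the newly covered pieces, which we take as $A^j$, satisfies
$$\omega(A^{j-1})-\omega(A^j)\le Ca_{j-1}+\tfrac18\Delta_{j+1}(y)\qquad\text{for all }y\in A^j,$$
provided $\Lambda\ge16Cr/c'$.

Choose $J\ge1$ with $\omega(A)\le2^JD$, and choose $y\in A^J$. For $j\le J$ we have $A^j\subset B(y,a_j)$, so
$$\Delta_j(y)\le2CD+\tfrac18\sum_{i=2}^{j+1}\Delta_i(y).$$
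Let $M=\max_{1\le j\le J+1}2^{-j}\Delta_j(y)$. The term $j=J+1$ is at most $D/2$, and the others are at most $CD+M/2$. Hence $M\le2CD$ and $\Delta_2(y)\le8CD$. This contradicts (2) when $\Lambda>16C$.

So (1) holds for all $D$. Let $\eta\to0$. ∎

**COROLLARY 4.1.** $\Gamma/K\le\mathbb E\operatorname{err}(\sigma g)\le2\Gamma$.

*Proof.* For a function $\phi$ on the vertices and an edge $e=uv$, write $\nabla_e\phi=\phi(u)-\phi(v)$. Consider the compact convex set
$$A=\Big\{(\sigma_e\nabla_e\phi)_e:\ \sum_ew_e|\nabla_e\phi|\le1\Big\}.$$
If $S_t=\{\phi>t\}$, then $\nabla_e\phi=\int\nabla_e1_{S_t}\,dt$ and $|\nabla_e\phi|=\int x_e(S_t)\,dt$. It follows that $\omega(A)=\Gamma$, that $\operatorname{diam}A\le2s$, and that
$$\omega(|A|)\le\mathbb E\operatorname{err}(\sigma g)\le2\omega(|A|).$$
A single cut shows $s\le2\,\mathbb E\operatorname{err}(\sigma g)$. Now apply Sudakov–Fernique and Lemma 4.2. ∎

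**4.2 Bounded Jumps.** For a pseudometric $d$ on a finite set $T$, define
$$\gamma_\alpha(d)=\inf\ \max_{t\in T}\sum_{j\ge0}2^{j/\alpha}d(t,T_j),$$
where the infimum is over subsets $T_j\subset T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. We use two theorems from [Tal21] about a centered process $(Z_t)_{t\in T}$ that vanishes at some point of $T$.

**(F3)** If the process is Gaussian and $d(t,t')$ is the standard deviation of $Z_t-Z_{t'}$, then $\mathbb E\max|Z_t|$ and $\gamma_2(d)$ agree within a factor $K$.

**(F4)** If $\Pr\big[|Z_t-Z_{t'}|>\sqrt u\,d(t,t')+u\,d'(t,t')\big]\le2e^{-u}$ for all $t,t'$ and $u>0$, then $\mathbb E\max|Z_t|\le K(\gamma_2(d)+\gamma_1(d'))$.

*Proof of Theorem 4.1.* Let $T$ consist of $0$ and the vectors $t(S)=(x_e(S)/W(S))_e$. For any vector $Z$, $\max_{t\in T}|\langle Z,t\rangle|$ is within a factor two of $\operatorname{err}(Z)$. Put
$$d_\sigma(t,t')=\|\sigma(t-t')\|,\qquad d_X(t,t')=\|X(t-t')\|,\qquad d_\infty(t,t')=\max_e\lambda_e|t_e-t'_e|.$$
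By Corollary 4.1 and (F3), $\gamma_2(d_\sigma)$ and $\Gamma$ agree within a factor $K$.

*Grouping the cuts.* For $j\ge0$, let $\delta_j(S)$ be the smallest level with $L_\delta(S)\le2^{j-1}$. Put $\delta_j(S)=2$ if there is none. Group the cuts by $\delta_j(S)$ and their $\delta_j(S)$-profile. The cuts with $\delta_j=2$ form one group together with $0$.

By Theorem 2.1(a,b), there are at most $2^{2^j}$ groups, and only one when $j=0$. By definition,
$$\delta<\delta_j(S)\quad\text{implies}\quad2^j<2L_\delta(S).\tag{3}$$
The group of $S$ has $d_\infty$-diameter at most $\delta_j(S)=\sum_{\delta<\delta_j(S)}\delta$. Choosing one point from each group and using (3) gives
$$\gamma_1(d_\infty)\le\max_S\sum_\delta4\delta L_\delta(S)\le K\ln n.$$

*The upper bound.* Suppose the $Z_e$ are independent and centered, and that $\mathbb E|Z_e|^p\le p!\,\eta^2\sigma_e^2(b\lambda_e)^{p-2}$ for all integers $p\ge2$. Bernstein's inequality gives the hypothesis of (F4) for $\langle Z,t\rangle$, with $d=K\eta d_\sigma$ and $d'=Kbd_\infty$. Hence
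$$\mathbb E\operatorname{err}(Z)\le K(\eta\Gamma+b\ln n).\tag{4}$$
Taking $Z=X$ and $\eta=1$ proves the first inequality.

*Comparing $d_\sigma$ with $d_X$.* Write $L_\delta(t(S))=L_\delta(S)$ and $L_\delta(0)=0$. Let $t,t'$ come from cuts with the same $W$, or let $t$ come from such a cut and $t'=0$.

For edges with $\delta W\le\lambda_e<2\delta W$, the variables $\xi_e=X_e^2(t_e-t'_e)^2$ lie in $[0,B]$, where $B=4b^2\delta^2$. Since $\mathbb E\exp(-\xi_e/B)\le\exp(-\mathbb E\xi_e/(2B))$, Markov's inequality gives
$$\sum_{e:\ \delta W\le\lambda_e<2\delta W}(\sigma_e^2-2X_e^2)(t_e-t'_e)^2\le8b^2\delta^2\big(L_\delta(t)+L_\delta(t')\big)\tag{5}$$
except with probability $\exp(-L_\delta(t)-L_\delta(t'))$. This event depends on $t,t'$ only through their $\delta$-profiles. By Theorem 2.1(b), all instances of (5) hold together with probability at least $1/2$. Assume that they do.

Put $R_j(t)^2=\sum_{\delta<\delta_j(t)}\delta^2L_\delta(t)$ and $R_j(0)=0$. We claim that any $t,t'$ in the same group at stage $j$ satisfy
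$$d_\sigma(t,t')^2\le10\,d_X(t,t')^2+8b^2\big(R_j(t)^2+R_j(t')^2\big).\tag{6}$$
If they have the same $W$, or one of them is zero, sum (5) over $\delta<\delta_j$; they agree on all other edges. Otherwise $\delta_j=2$, and their values of $W$ differ by a factor of at least two. Then
$$\tfrac15(t_e^2+t_e'^2)\le(t_e-t'_e)^2\le t_e^2+t_e'^2,$$
and (6) follows by summing (5) for the pairs $(t,0)$ and $(t',0)$.

By (3) and Theorem 2.1(c),
$$\sum_j2^{j/2}R_j(t)\le\sum_\delta\delta\sqrt{L_\delta(t)}\sum_{j:\ 2^j<2L_\delta(t)}2^{j/2}\le K\ln n.$$

Take optimal sets $T_j$ for $\gamma_2(d_X)$. Subdivide each group at stage $j$ according to the nearest point of $T_j$. From each part choose a point minimizing $R_j$. This gives at most $2^{2^{j+1}}$ points, and only one when $j=0$. By (6), every $t$ is within $d_\sigma$-distance $K(d_X(t,T_j)+bR_j(t))$ of a chosen point. Shifting the index by one, we obtain
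$$\gamma_2(d_\sigma)\le K(\gamma_2(d_X)+b\ln n).$$

This holds with probability at least $1/2$. Taking $g$ independent of $X$ and applying (F3) conditionally on $X$ yields
$$\Gamma\le K\big(\mathbb E\operatorname{err}(gX)+b\ln n\big).\tag{7}$$

*Removing the Gaussians.* Write $g=g'+g''$, where $g'$ keeps the coordinates of magnitude at most $\tau$. The contraction and symmetrization inequalities give $\mathbb E\operatorname{err}(g'X)\le2\tau\,\mathbb E\operatorname{err}(X)$.

The vector $g''X$ satisfies (4) with $\eta^2=\mathbb E[\exp|g_e|;\ |g_e|>\tau]$. For a large enough absolute constant $\tau$, the resulting multiple of $\eta\Gamma$ on the right of (7) is at most $\Gamma/2$. Subtracting it proves the second inequality. ∎

The least congestion is an $s$-Lipschitz function of $g$, so its variance is at most $s^2\le(\pi/2)\Gamma^2$. The average of a constant number of independent draws therefore estimates $\Gamma$ within a factor two with probability at least $9/10$.

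Averaging $N$ independent copies of a perturbation divides $\Gamma$ by $\sqrt N$ and $b$ by $N$, if we regard the copies as living on parallel edges. So for any fixed perturbation with $\Gamma>0$ and jumps at most $b$, the average has expected error $\Theta(\Gamma/\sqrt N)$ whenever $N\ge K(b\ln n/\Gamma)^2$.

## 5 From One Cut to All Cuts

**5.1 Routing the Noise.** To bound the error, it is now enough to exhibit a flow.

**THEOREM 5.1.** *We always have $\Gamma\le3s\ln n$. Consequently, every perturbation with jumps at most $b$ satisfies $\mathbb E\operatorname{err}(X)\le K(s+b)\ln n$.*

*Proof.* Scale $\zeta$ so that $s=1$. Keeping $\zeta$ fixed, merge parallel edges. The seminorm $N(\phi)=(\mathbb E\langle\zeta,\phi\rangle^2)^{1/2}$ vanishes on constants and satisfies $N(1_S)\le w(S)$. Integrating over level sets gives
$$N(\phi)\le\sum_ew_e|\nabla_e\phi|.\tag{8}$$

Let $\mu$ be a positive probability vector on the edges. Give edge $e$ resistance $r_e=\mu_e/w_e^2$, and let $f$ be the electrical flow meeting $\zeta$. We claim that
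$$\sum_e\mu_e\,\mathbb Ef_e^2/w_e^2\le2\ln n.\tag{9}$$
The left side is the expected energy $\mathbb E\,\zeta^{\mathsf T}\mathcal L^+\zeta$, where $\mathcal L$ is the Laplacian with conductances $1/r_e$.

Let $\pi(v)=\frac12\sum_{e\ni v}\mu_e$, which is a probability vector. Choose a $\pi$-orthonormal basis with $\mathcal L\phi_i=\theta_i\operatorname{diag}(\pi)\phi_i$, and put
$$h_t^z=\sum_i\exp(-t\theta_i)\,\phi_i(z)\,\phi_i.$$
This is the density, relative to $\pi$, of the continuous-time random walk started at $z$. It is positive for $t>0$ and tends to $1$. By orthonormality,
$$\mathbb E\,\zeta^{\mathsf T}\mathcal L^+\zeta=\sum_{\theta_i>0}\frac{N(\phi_i)^2}{\theta_i}=2\sum_z\pi(z)\int_0^\infty N(h_t^z)^2\,dt.$$

Write $h=h_t^z$. For $y,y'>0$ we have $(y-y')^2\le\frac{y+y'}2(y-y')(\ln y-\ln y')$. Together with (8) and Cauchy–Schwarz, this gives
$$N(h)^2\le\Big(\sum_{e=uv}\mu_e\frac{h(u)+h(v)}2\Big)\Big(\sum_e\frac{\nabla_eh\,\nabla_e\ln h}{r_e}\Big).$$
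The first factor is $\sum_v\pi(v)h(v)=1$. The second is $-\frac d{dt}\sum_v\pi(v)h(v)\ln h(v)$, whose integral over $t$ is $\ln(1/\pi(z))$. So the expected energy is at most $2H(\pi)\le2\ln n$, which proves (9).

The linear maps from supplies to flows meeting them form a convex set, and $\mathbb Ef_e^2/w_e^2$ is a convex function of the map. Since (9) holds for every positive $\mu$, the separating hyperplane theorem gives, for any $\eta>0$, a single linear map with $\mathbb Ef_e^2/w_e^2\le2\ln n+\eta$ for all $e$.

Under this map, the at most $n^2$ variables $\pm f_e/w_e$ are centered Gaussians. Their expected maximum is at most $\sqrt{4\ln n\,(2\ln n+\eta)}$. Letting $\eta\to0$ gives $\Gamma\le3\ln n$. Theorem 4.1 gives the second statement. ∎

**5.2 A Matching Lower Bound.** If the cuts behaved like polynomially many Gaussian variables, the loss would be $\sqrt{\log n}$. A variant of the familiar diamond graphs shows that it can be a full logarithm.

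**THEOREM 5.2.** *For infinitely many $n$, there are $n$-vertex graphs and sampling probabilities with jumps at most $b$ for which $\mathbb E\operatorname{err}(X)\ge\frac19(s+b)\log_6n>0$. The ratio $b/s$ can be made arbitrarily small.*

*Proof.* Fix integers $h,N\ge1$. Let $D_0$ be a unit edge between two terminals. Let $D_i$ join two terminals by three paths of length two, with each of the six edges replaced by a copy of $D_{i-1}$. The terminals of $D_i$ are $3^i$-connected, and $D_h$ has $n\le6^h$ vertices.

For each copy of $D_i$ in $D_h$ with $0\le i<h$, join its terminals by a *shortcut* consisting of $N$ parallel edges of weight $3^i/(hN)$. Sample the unit edges with probability $1$ and the shortcut edges with probability $1/2$. The jumps are at most $b=1/(hN)$.

The copies of $D_i$ are edge-disjoint. So a cut $S$ separates the terminals of at most $w(S)/3^i$ of them, and of none if $3^i>w(S)$. Its variance is therefore at most
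$$\sum_{i:\ 3^i\le w(S)}\frac{w(S)}{3^i}\cdot\frac{9^i}{h^2N}\le\frac{3\,w(S)^2}{2h^2N}.$$
Thus $s+b\le9/(4h\sqrt N)$.

Now choose a cut from the top down, after seeing the sample. Begin by separating the terminals of $D_h$. In a copy whose terminals are separated, each of the three middle vertices decides which of two smaller copies has its terminals separated. Choose the one whose shortcut gained more weight, and put the other entirely on one side.

This separates the terminals of exactly $3^{h-i}$ copies of $D_i$, so the cut has value $2\cdot3^h$. Each choice takes the larger of two fresh, independent sums of $N$ random signs. By Khintchine's inequality, the larger has mean at least $\sqrt N/2$. The expected gain of the cut is therefore at least
$$\sum_{i<h}3^{h-i}\cdot\frac{3^i}{hN}\cdot\frac{\sqrt N}2=\frac{3^h}{2\sqrt N}.$$
Hence $\mathbb E\operatorname{err}(X)\ge1/(4\sqrt N)\ge(s+b)h/9$. For fixed $h$, the ratio $b/s$ is proportional to $N^{-1/2}$. ∎

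## 6 Conclusion

For sampling by connectivity, preserving all cuts costs only a constant factor more than the Chernoff bound requires for one cut. For general independent sampling, a single-commodity flow determines the expected error up to constant factors and an additive $O(b\log n)$.

Two questions remain. When $b\log n$ exceeds $\Gamma$, Theorem 4.1 gives only an upper bound on the error; a version of Lemma 4.2 for random signs might give a flow characterization in that range as well. Also, our proof of Theorem 2.1 does not show how to compute the numbers $L_\delta(S)$ efficiently. An explicit construction might help to derandomize sampling by connectivity.
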